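# Counting Below the Wake-Up Bound: Fetch-and-Add from CAS in $O((\log\log n)^4)$ Expected Amortized Steps against an Oblivious Scheduler

Claude

*Autonomous unpublished manuscript*

*saṃ gacchadhvaṃ saṃ vadadhvam* ("come together, speak together"), Ṛgveda 10.191.2

### Abstract

The generalized wake-up problem shows that linearizable counters built from read, write and CAS need $\Omega(\log n)$ amortized steps with $n$ processes. The schedule in that proof depends on the algorithm's coins. We show that the cost falls exponentially when the schedule is arbitrary but fixed in advance.

We give a randomized fetch-and-add object that is always linearizable and wait-free, and that takes $O((\log\log n)^4)$ expected amortized steps under every such schedule. Addends are nonnegative and polynomially bounded in $n$. For $m$ operations, cells hold $O(\log(n+m))$ bits, and memory is not reclaimed.

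We also prove wake-up lower bounds for fixed schedules. Always-correct counters need $\Omega(\log\log n)$ expected amortized steps with CAS, and still need $\Omega(\log n)$ with LL/SC in its place. Thus an oblivious scheduler separates the two primitives exponentially.

## 1 Introduction

The cost of counting in shared memory has long appeared to be settled. P. Jayanti's counter [14] and Ellen and Woelfel's fetch-and-increment [6] are linearizable [11] and wait-free [10], and take $O(\log n)$ steps per operation. The **wake-up** problem gives a matching worst-case lower bound, even for randomized algorithms [12]. Alistarh, Aspnes, Gilbert and Guerraoui proved related bounds on total work against a strong adversary [3]. S. Jayanti's **generalized wake-up** problem [15], which also appears in [16], gives amortized $\Omega(\log n)$ bounds for counters and several other objects.

These proofs build the schedule by inspecting the steps that processes are about to take. For a randomized algorithm, this means that the scheduler sees the coins. An **oblivious** scheduler may delay processes arbitrarily, but must choose the delays in advance. Against such a scheduler, sublogarithmic algorithms are known for test-and-set [2] and, through approximate counting, for mutual exclusion [5]. To our knowledge, none was known for exact counting. Sampling seems useless there: a process that returns $k$ must be certain that $k$ increments have begun.

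We show that the logarithmic bound fails against an oblivious scheduler. Fetch-and-add with polynomially bounded nonnegative addends has an always-correct implementation with $O((\log\log n)^4)$ expected amortized steps (Theorem 5.1). The implementation uses cells of logarithmic size and does not reclaim memory. Conversely, every always-correct counter needs $\Omega(\log\log n)$ expected amortized steps, and needs $\Omega(\log n)$ if it uses LL/SC instead of CAS (Theorem 4.1).

The speedup comes from *guessing* the expected value of a CAS. If many processes guess the state of a cell that has few possible states, a long chain of them succeeds while each takes only one step. A scheduler that sees the guesses can break the chain, but an oblivious one cannot. The main difficulty is to gather operations for such chains when contention changes unpredictably from one step to the next. We do this through a dichotomy: every schedule either lets many processes meet in pairs or runs many of them almost alone (Lemma 5.4).

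The algorithm borrows several standard ideas: randomized combining [18], batching [1], round-robin helping [10], descriptors for multi-cell updates [9], random task selection [17], and doubly logarithmic trees [19]. The random choice between reading and writing comes from sifting [2]. The dichotomy is inspired by tests for sortedness [7].

## 2 Machine Model and Preliminaries

There are $n$ asynchronous processes and an unbounded array of initialized shared cells. A **step** is a read, a write, or a $\mathrm{CAS}(c,u,v)$, which changes cell $c$ to $v$ if it holds $u$ and reports whether it did. Local computation and private coin flips, of any bias, are free. Logarithms are binary.

A **schedule** is a sequence of process names, fixed independently of the coins. At time $t$, the $t$-th named process takes its next step, if it has one. The **work** is the number of steps taken.

Operations on an object are issued by a **client**. Whenever a process with no pending operation is scheduled, the client decides whether it starts one, and which. As in [4], the client may see all past invocations and responses and their times. It does not see the object's cells or coins.

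The operation **fetch-and-add**$(a)$ adds $a$ to an integer, initially $0$, and returns its previous value. The cases $a=1$ and $a=0$ give fetch-and-increment and a readable counter. An implementation is **always correct** if it is linearizable for every outcome of the coins, and operations that keep taking steps finish with probability $1$.

In the **LL/SC model**, CAS is replaced by three instructions. LL reads a cell. SC writes it, and succeeds, exactly when the cell has had no write or successful SC since the caller's last LL of it. VL tests the same condition without writing.

## 3 The Generalized Wake-Up Problem under Fixed Schedules

**Definition 3.1** ([15]). Let $1\le s_1\le\dots\le s_n\le n$. An algorithm solves $J(s_1,\dots,s_n)$ if it has the following properties.

1. **Termination:** each process takes at least one step and returns an integer in $[1,n]$.
2. **Truthfulness:** a process returns $k$ only after $k$ processes have taken a step.
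3. **Non-triviality:** the $k$-th smallest returned value is at least $s_k$.

A randomized algorithm must satisfy the first property with probability $1$, and the others always. The **hard problem** is $J(1,2,\dots,n)$.

When the schedule may depend on the coins, this problem needs $\Omega(n+\sum_k\log s_k)$ work [15]. For fixed schedules we prove the following.

**Theorem 3.2.** For every algorithm that solves $J(s_1,\dots,s_n)$ with read, write and CAS, some schedule has expected work
$$\Omega\Big(n+\sum_{k=1}^n\log\frac{\log 2n}{\log(2n/s_k)}\Big).$$

*Proof.* Fix the coins. Run the processes in rounds, each an independent uniformly random permutation. We prove the bound in expectation over these permutations. Averaging then gives one schedule for which it holds in expectation over the coins.

Fix $s\le n$, and put $\gamma=32n/s$ and $\gamma_t=\gamma^{5^t}$. Let $\tau=\tau(s)$ be the largest positive integer with $\gamma_{\tau+1}\le s/2$, or $0$ if there is none. We claim that, with probability at least $1/2$, nobody returns $s$ or more within $\tau$ rounds. Assume $\tau\ge1$.

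*Lucky steps.* The steps of round $t$ are determined when the round begins. Suppose $k$ of them access a given cell. Call a value *popular* there if more than $k/\gamma_t^2$ of these steps are CASes that expect it. There are at most $\gamma_t^2$ popular values. A successful CAS is *lucky* if it expects an unpopular value.

Reveal the order of the $k$ steps one at a time. While more than $k/\gamma_t$ remain, the next one is lucky with probability at most $1/\gamma_t$. So the number $X_t$ of lucky steps in round $t$, over all cells, satisfies $\mathbb E X_t\le 2n/\gamma_t$.

*A small execution.* Fix a process $p$. Working backwards, we choose steps that reproduce its first $\tau$ responses. Start with the process set $P_\tau=\{p\}$ and the cell set $Z_\tau=\emptyset$.

Given $P_t$ and $Z_t$, keep the round-$t$ steps of $P_t$. Let $Z_{t-1}$ consist of $Z_t$ and the cells these steps access. At each cell of $Z_{t-1}$, the kept steps cut the other round-$t$ steps into segments.

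In each segment, keep the last write, if there is one. The successful CASes after that write, or in the whole segment if there is none, form a walk on the values of the cell. Erase the cycles of this walk and keep the remaining CASes. They have distinct expected values, and they leave the cell with the same value as the full segment does. Let $P_{t-1}$ consist of $P_t$ and the owners of the newly kept steps.

The kept steps of each process form a prefix of its steps. By induction on $t$, running only the kept steps gives each cell of $Z_{t-1}$ its original value at the start of round $t$, and gives each kept step its original response. Truthfulness therefore bounds any value that $p$ returns within $\tau$ rounds by $|P_0|$.

*Its size.* Let $a_t=|P_t|+|Z_t|$. Round $t$ has at most $2a_t$ segments, so
$$a_{t-1}\le(2\gamma_t^2+4)a_t+X_t\le\gamma_t^3a_t+X_t .$$
Since $\prod_{u<t}\gamma_u^3\le\gamma_t^{3/4}$, we get $a_0\le s/2+\sum_{t\le\tau}\gamma_t^{3/4}X_t$. The last sum does not depend on $p$. Its expectation is at most $2n\sum_{t\ge1}\gamma^{-t}\le s/8$, so Markov's inequality proves the claim.

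The process with the $k$-th smallest return value thus takes at least $\tau(s_k)/2$ steps in expectation. Finally, $\tau(s)\ge\log_5\frac{\log 2n}{\log(2n/s)}-4$, and the work is always at least $n$. ∎

Without CAS, the information-flow argument of [12] needs no adaptive ordering.

**Theorem 3.3.** In the LL/SC model, every algorithm for $J(s_1,\dots,s_n)$ does at least $\sum_k\log s_k$ work under the round-robin schedule, whatever its coins.

*Proof.* Call a write or a successful SC a *modification*. Let every step depend on the previous step of its process. Let a read or LL also depend on the latest modification of its cell, if any. Let a failed SC or VL also depend on one modification that made it fail, if any.

A set of steps closed under dependence forms an execution with the same responses. In particular, deleting modifications cannot make a successful SC or VL fail.

By induction on $t$, the closure of a modification in round $t$ involves at most $2^{t-1}$ processes, and the closure of any step in round $t$ involves at most $2^t$. Hence returning $s$ takes at least $\log s$ steps. ∎

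Both proofs work from any initial configuration.

## 4 Lower Bounds

**Theorem 4.1.** Consider an always-correct counter or fetch-and-increment object, and let $m\ge2n$. Some schedule and some client issuing at most $m$ operations cause expected work

1. $\Omega(m\log\log n)$, if the object uses read, write and CAS;
2. $\Omega(m\log n)$, in the LL/SC model.

*Proof.* We use the reduction of [15]. In one phase, every process increments and then reads, or performs one fetch-and-increment and adds $1$ to the result. Subtracting the value at the start of the phase solves the hard problem.

The client runs $\lfloor m/2n\rfloor$ phases, starting each at the first round boundary after the previous one ends. Apply Theorem 3.3, or the random-round bound in the proof of Theorem 3.2, to each phase. In the latter case, add the bounds before averaging over schedules. ∎

## 5 Upper Bounds

**Theorem 5.1.** Fix a constant $c$. Fetch-and-add with addends in $\{0,\dots,n^c\}$ has a randomized implementation from read, write and CAS with the following properties, where $m$ is the number of operations invoked.

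1. For all schedules and coins, it is linearizable, each operation takes $n^{O(1)}$ steps, and cells hold $O(\log(n+m))$ bits.
2. For every schedule and client, the expected work is $O((\log\log n)^4)\cdot\mathbb E m$.

We may assume that $n$ exceeds a large constant. Put
$$\ell=\lceil\log n\rceil,\qquad\lambda=\lceil\log\ell\rceil,\qquad R=7\lambda .$$

Operations first merge in pairs into *bundles*. A bundle that meets little contention goes directly to a *root* cell, which orders all operations. A bundle that grows to $2^R\ge\ell^7$ operations is *promoted*. Promoted bundles are collected in *epochs* and summed by chains of guessed CASes. Each epoch then goes to the root as a single unit.

It suffices to analyze finite schedules and deterministic clients. The step bound in part 1 is proved without probability. We may therefore append a fixed suffix to the schedule, in which nothing is invoked and all pending operations finish. All expectations below are then finite.

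A *fresh tag* is a process name together with a local sequence number.

### 5.1 The Root

An **item** represents an ordered list of operations. It has a field *sum*, the total of their addends, and a field *offset*, initially $\bot$.

Items reach the root through **lanes** $0,\dots,R$, each of which *presents* at most one item at a time. A lookup of a lane takes $O(1)$ reads. It returns only an item that has been presented, and it returns $Y$ if the lane presents $Y$ throughout the lookup. The root starts as $(0,0,\bot)$.

---
**Algorithm 1.** Appending items.

```
Advance()
    (k, v, X) ← root
    if X ≠ ⊥ then X.offset ← v − X.sum
    Y ← lookup of lane k mod (R+1)
    if Y exists and Y.offset = ⊥
        then CAS(root, (k,v,X), (k+1, v+Y.sum, Y))      // appends Y
        else CAS(root, (k,v,X), (k+1, v, ⊥))

Flush()
    call Advance() R+3 times
```
---

**Lemma 5.2.** No item is appended twice. An item's offset is set only after it is appended, and equals the total of the items appended before it. If $Y$ is presented throughout a Flush, its offset is set by the end of that Flush.

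*Proof.* Whoever moves the root past an item first writes that item's offset. So when a successful Advance tests $Y.\mathit{offset}$, all earlier items have offsets. This gives the first statement, and the second follows from the code.

The index $k$ increases during every Advance. Hence the first $R+2$ calls of a Flush contain $R+1$ consecutive root changes made by calls that began within the Flush. One of them looks up the lane of $Y$, and either finds the offset set or appends $Y$. By the end of the last Advance, the offset has been written. ∎

### 5.2 Bundles

Each operation begins by *forming* a level-$0$ bundle that contains only itself. A level-$(r+1)$ bundle is an ordered pair of level-$r$ bundles. Bundles are items. The processes whose operations a bundle contains are its **members**.

A bundle has a cell *state*. The bundle is **live** while this cell holds one of
$$\mathrm{vacant}(z),\qquad\mathrm{seat}(x),\qquad\mathrm{offer}(B,y,C).$$
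The other states are **final**: $\mathrm{merged}(C)$, listed and promoted. A bundle starts as $\mathrm{vacant}(\bot)$, except that a level-$R$ bundle starts as promoted.

For $r<R$, lane $r$ is a cell, initially $\bot$. It presents $A$ when it holds a pair $(A,x)$ and $A$ is listed.

Members occasionally elect one of themselves as a **delegate**, which looks for a partner in tables of many sizes. Put
$$\beta=2^{16},\qquad h_i=2^{I-i+6},\qquad K_i=\beta^{h_i}\qquad(1\le i\le I+1),$$
where $I=O(\lambda)$ is the least positive integer for which $K_1\ge4n$. Thus $h_I=64$ and $K_{i+1}=\sqrt{K_i}$.

For each level $r<R$, each stage $i\le I$, and each $j$ with $h_i/16<j\le h_i$, there is an initially empty table $(i,j)$. Its number of cells is
$$M_{ij}=\Big\lfloor\frac{p_i}{h_iq_j}\Big\rfloor,\qquad\text{where}\quad p_i=\frac1{8I}+\frac1{h_i},\quad q_j=\frac1{16\beta^j}.$$
These choices give
$$\frac{8\cdot2^{h_i}}{h_i^2}\le M_{ij}\le\beta^j,\qquad q_jM_{ij}\ge\frac1{16Ih_i}.\tag{1}$$

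A delegate draws one **plan**. For each cell $c$ in table $(i,j)$ of its level, the plans "write $c$" and "read $c$" each have probability $q_j$. Otherwise the plan is **idle**. Since $2\sum_ip_i\le1/2$, a delegate is idle with probability at least $1/2$.

The parameter $\varepsilon=\Theta(1/I)$ below is fixed in Lemma 5.6.

---
**Algorithm 2.** An operation repeats Attempt until it leaves in line 2.

```
Settle(A)
    σ ← A.state
    if σ = offer(B, y, C)
        CAS(B.state, seat(y), merged(C))                // success forms C
        if B.state = merged(C) then CAS(A.state, σ, merged(C))
                               else CAS(A.state, σ, vacant(C))

Attempt()
 1  A ← own level-0 bundle;  Settle(A);  σ ← A.state
    while σ = merged(C):  A ← C;  Settle(A);  σ ← A.state
 2  if σ = listed then Flush() and respond
    if σ = promoted then continue with Algorithm 3
 3  r ← level of A;  x ← fresh tag                      // election step
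    if σ is not an offer
        if n attempts were already made then CAS(A.state, σ, promoted)
        else with probability ε/2^r:  CAS(A.state, σ, seat(x))
    // lines 4 and 5 act only if seat(x) was installed
 4  for i = 1, ..., I:                                  // stage i
        if the plan is "write c", c in stage i:  c ← (A, x)
        if the plan is "read c", c in stage i, and reading c gives (B, y):
            create a record C = (A, B)
            CAS(A.state, seat(x), offer(B, y, C));  Settle(A)
 5  if the plan is not a read:
        z ← lane[r];  if z = (B, y) then CAS(B.state, seat(y), listed)
        Flush()
        if CAS(lane[r], z, (A, x)) then CAS(A.state, seat(x), listed)
```
---

We pad with dummy reads so that, in all attempts that pass line 2, each numbered line and each stage takes a fixed number of steps. A table access is the first step of its stage. An attempt takes $O(\lambda)$ steps. Because the schedule is fixed, **the times of these steps are determined when the attempt starts**.

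We identify a delegate with its tag $x$.

**Lemma 5.3.**

1. Each operation belongs to at most one formed bundle of each level.
2. While a formed bundle $A$ is live, all its members keep making attempts. A member's attempt that begins after $A$ is formed reaches $A$ in line 1.
3. A listed bundle is presented until its offset is set.
4. Each operation makes $n^{O(1)}$ attempts.

*Proof.* A state that a bundle has left never recurs, and a tag is published only after its seat is installed. So after any CAS that expects $\mathrm{seat}(y)$, that state never appears again.

Consequently, the first CAS on $B$ made on behalf of $\mathrm{offer}(B,y,C)$ decides the offer. If it succeeds, $C$ is formed from two distinct live bundles, and the only possible next state of $A$ is $\mathrm{merged}(C)$. If it fails, $C$ is never formed. Thus each bundle is a child of at most one formed bundle, which gives part 1.

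Every bundle below $A$ is merged or holds a successful offer, which Settle completes. No process passes $A$ or leaves at $A$ while $A$ is live. This gives part 2.

A CAS from $\mathrm{seat}(x)$ to listed is tried only after $(A,x)$ enters the lane. Whoever replaces that pair first tries the same CAS and then flushes. So $A$ becomes listed while the pair is in the lane, and Lemma 5.2 gives part 3.

An operation is elected at most $n$ times, so a bundle has at most $n^2$ delegates. A bundle with $N$ delegates changes state at most $3N+1$ times: each delegate accounts for one seat, one offer and one vacancy, and there is one final change. After an operation's first $n$ attempts, each attempt that passes line 2 overlaps a state change of the bundle it holds. Part 4 follows. ∎

### 5.3 The Cost of Forming Bundles

Fix a level $r<R$. For a delegate $x$ of this level, let $t_i(x)$ be the time at which its stage $i$ begins. Let $t_{I+1}(x)$ be the time at which its line 5 begins, and $\mathrm{end}(x)$ the time at which its attempt ends.

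A pair $(w,a)$ is **timely at stage $i$** if
$$t_i(w)<t_i(a)\quad\text{and}\quad t_{i+1}(a)\le\mathrm{end}(w).$$
In a timely pair, $a$ can read what $w$ wrote and act on it before the attempt of $w$ ends.

Let $F$ be the set of idle delegates, and $f=|F|$. Let $D$ be the largest number of pairwise disjoint intervals $[t_{I+1}(x),\mathrm{end}(x)]$ with $x\in F$. Order $F$ by $t_i$, and let $P_{ij}$ count the pairs $(w,a)$ in $F$ that are timely at stage $i$ and have $a$ among the next $\beta^j$ elements after $w$. Sums over $(i,j)$ range over the tables.

The next lemma is the dichotomy from the introduction. It holds in every execution.

**Lemma 5.4.**
$$\frac f2\le K_{I+1}D+64\beta\sum_{i,j}\frac{P_{ij}}{h_i\beta^j}.$$

*Proof.* Let $L_i(x)$ be the number of $y\in F$ with $\mathrm{end}(y)\in[t_i(x),\mathrm{end}(x)]$. At most $n$ attempts are in progress at any time, so $\sum_xL_1(x)\le nf$. Hence at most $f/4$ elements have $L_1(x)>K_1$.

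At most $K_{I+1}D$ elements have $L_{I+1}(x)\le K_{I+1}$. To see this, repeatedly choose the one that ends last, and discard those whose final intervals meet its own. Each choice removes at most $K_{I+1}$ elements, and the chosen intervals are disjoint.

Every other element is *critical* at some stage $i$, meaning that $L_i(x)\le K_i$ and $L_{i+1}(x)>\sqrt{K_i}$. Fix $i$, and write $h,K,t$ for $h_i,K_i,t_{i+1}$.

Order $F$ by $t_i$ and cut it into blocks of $K$ elements. Fill the last block with dummies that have $t=\mathrm{end}$, with these times increasing and later than all real times. Dummies belong to no timely pair. Make each block the leaves of a complete $\beta$-ary tree of height $h$. For a node $u$, let $\theta_u$ be a median of $t$ over its leaves.

Let $x$ lie below child $u$ of node $v$. Call $x$ *quiet at $v$* if

- $\theta_{u'}<t(x)$ for every child $u'$ of $v$ to the left of $u$, and
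- $\theta_{u'}>\mathrm{end}(x)$ for every child $u'$ of $v$ to the right of $u$.

Call $x$ *loud* if it fails to be quiet at more than $h/8$ of its ancestors.

*Loud elements give timely pairs.* Suppose $x$ is not quiet at its ancestor of height $j$. Then it forms a timely pair with at least half the leaves of some child of that ancestor. So at most $4P_{ij}/\beta^{j-1}$ elements are not quiet at height $j$. A loud element fails to be quiet at more than $h/16$ heights $j>h/16$. The number of loud elements is therefore at most $64\beta\sum_jP_{ij}/(h\beta^j)$.

*Few critical elements are not loud.* Fix a time $\tau$, and consider the leaves $x$ with $t(x)\le\tau\le\mathrm{end}(x)$. Those that are quiet at a node $v$ lie below at most two of its children. Otherwise, a child between two others would have its median both above and below $\tau$.

We can specify such a leaf, if it is not loud, by the set of heights where it is not quiet, followed by its path from the root. So each block has at most $2^h\cdot2^h\cdot\beta^{h/8}=K^{1/4}$ of them.

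Now count the pairs $(x,y)$ where $x$ is critical and not loud, $y\in F$, and $\mathrm{end}(y)\in[t(x),\mathrm{end}(x)]$. Each such $x$ occurs more than $\sqrt K$ times. Since $L_i(x)\le K$, the time $\mathrm{end}(y)$ either lies in the range of $t_i$ over the block of $x$, or is among the first $K$ end times after that range. The number of possible pairs of a block and a $y$ is thus at most
$$f+\lceil f/K\rceil\min(K,f)\le3f.$$
Each gives at most $K^{1/4}$ choices of $x$. Hence at most $3fK^{-1/4}$ critical elements are not loud. Since $\sum_i3K_i^{-1/4}\le1/4$, the lemma follows. ∎

A **meeting** is a pair $(w,a)$, timely at some stage $i$, such that $w$ writes a cell of that stage and the next access to the cell is a read by $a$. Let $Z$ be the number of meetings at level $r$, and $N$ the number of delegates.

The set of delegates depends on earlier coins, so we cannot treat timely pairs as fixed. We handle this by comparing each writer with an idle delegate in its place.

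**Lemma 5.5.** $\mathbb EN\le c_0I\cdot\mathbb E[D+Z]$, for an absolute constant $c_0\ge1$ that does not depend on $\varepsilon$.

*Proof.* Fix a table $(i,j)$, and write $M,q,h$ for its parameters. Let $Z_{ij}$ count the meetings in it.

An *arrival* is a delegate that begins stage $i$ without having accessed a table. Until then, all its possible plans behave identically. We may therefore draw its plan on arrival, conditioned on no earlier access. Each plan that accesses our table then has probability at least $q$. The ratio of that probability to the probability of being idle lies in $[q,2q]$.

*Comparing writers with idle delegates.* Condition on a history that ends just before an arrival $w$. For a cell $c$ of the table, let $G_c(w)$ be the following event: the first access to $c$ after time $t_i(w)$ is a read by some $a$ for which $(w,a)$ is timely.

Run the executions in which $w$ writes $c$ and in which $w$ is idle, with the same remaining coins. Writers and idle delegates behave alike apart from the write. So, apart from the content of $c$, the executions agree until $c$ is next accessed, and $G_c(w)$ holds in both or in neither. Summing over cells and histories gives
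$$\mathbb EZ_{ij}\ge q\cdot\mathbb E\sum_{w\in F}\sum_c\mathbf 1[G_c(w)].$$

Call a timely pair $(w,a)$ *promising* if $w$ is idle, $a$ is an arrival, and the table is accessed at most $M/2$ times between their arrivals. Since the schedule is fixed, this is decided before the plan of $a$ is drawn. With probability at least $qM/2$, that plan reads a cell untouched since $w$ arrived. Thus
$$\mathbb EZ_{ij}\ge\tfrac12q^2M\cdot\mathbb E[\text{number of promising pairs}].\tag{2}$$

*Few pairs fail to be promising.* For an idle $w$, consider the next $\beta^j+\lfloor M/2\rfloor$ arrivals that are idle or access the table, or all of them if there are fewer. Call $w$ *crowded* if more than $M/2$ of them access the table. If $w$ is not crowded, every pair $(w,a)$ counted by $P_{ij}$ is promising.

Each of these arrivals accesses the table independently, with probability at most $4Mq$. By (1), the number that do is dominated by a binomial variable of mean at most $3M/8$. By Chebyshev's inequality, $w$ is crowded with probability at most $24/M$.

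A crowded $w$ contributes at most $\beta^j$ pairs. Together with (1) and (2), this gives
$$\frac{\mathbb EP_{ij}}{h\beta^j}\le512I\cdot\mathbb EZ_{ij}+\frac{24}{hM}\,\mathbb Ef .$$
Also
$$64\beta\sum_{i,j}\frac{24}{h_iM_{ij}}\le64\beta\sum_i3h_i^22^{-h_i}<\frac14 .$$
Lemma 5.4 now yields $\mathbb Ef/4\le K_{I+1}\mathbb ED+2^{31}I\,\mathbb EZ$. The number $K_{I+1}$ is an absolute constant, and $\mathbb Ef\ge\mathbb EN/2$. ∎

**Lemma 5.6.** Let $\varepsilon=1/(16c_0I)$. The expected number of attempts is $O(\lambda^3)\,\mathbb Em$. The number $b^*$ of formed bundles that are promoted satisfies $\mathbb Eb^*=O(\ell^{-7})\,\mathbb Em$.

*Proof.* Continue at level $r$, and put $g=2^r$ and $\alpha=\varepsilon/g$. Let $b$ be the number of formed bundles of this level, so that $gb\le m$. A *turn* of $A$ is an election step taken by a member while $A$ is formed and live. Let $U$ be the number of turns at this level.

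*Turns produce delegates.* Call a turn of $A$ *fair* if the process holds $A$, its value $\sigma$ is current and is not an offer, and it has not yet made $n$ attempts. A fair turn produces a delegate of $A$ with probability $\alpha$, and no other turn does.

By Lemma 5.3, an unfair turn belongs to an attempt during which $A$ is formed or changes state. There are at most $3N+2b$ such events, and each overlaps at most $g$ attempts by members. Hence
$$\alpha\,\mathbb EU\le4\,\mathbb EN+2\,\mathbb Eb.\tag{3}$$

*Few delegates are preempted.* A delegate is *preempted* if another delegate of its bundle is elected after it and before its attempt ends. Let $H$ count the preempted delegates.

For a turn $x$, let $\nu_x$ be the number of election steps that the other members would take in the rest of that attempt, if they all kept making attempts. This number is determined before the coin of $x$ is flipped. So $x$ produces a preempted delegate with probability at most $\alpha\min(1,\alpha\nu_x)$.

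For at most $g$ turns per bundle, the bundle is final when the attempt ends. For the other turns, $\nu_x$ counts actual turns, and each turn is counted at most $g$ times. Therefore
$$\mathbb EH\le\alpha(g\,\mathbb Eb+\alpha g\,\mathbb EU)\le\varepsilon(4\,\mathbb EN+3\,\mathbb Eb).\tag{4}$$

*Meetings and lane updates make progress.* Call a delegate *decisive* if it is not preempted and its bundle is final when its attempt ends. Each bundle has at most one decisive delegate.

Suppose that neither party to a meeting $(w,a)$ is preempted or decisive. Then the bundle of $w$ stays in $\mathrm{seat}(w)$ until $\mathrm{end}(w)$, and $a$ installs its offer. By the end of that stage of $a$, somebody has tried the CAS from $\mathrm{seat}(w)$ to merged. The pair is timely, so this CAS succeeded, which is a contradiction. Each delegate is in at most one meeting, so $Z\le H+b$.

Each of the $D$ disjoint intervals contains a read of lane $r$ followed by a CAS on it. It therefore contains a successful CAS on that lane by some delegate. That delegate makes no offer and next tries to list its bundle, so it is preempted or decisive. Thus $D\le H+b$.

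Lemma 5.5 and (4) give
$$\mathbb EN\le2c_0I\big(\varepsilon(4\,\mathbb EN+3\,\mathbb Eb)+\mathbb Eb\big),$$
so $\mathbb EN=O(I)\,\mathbb Eb$. By (3), $\mathbb EU=O(I^2)\,\mathbb Em$.

An attempt that passes line 2 contains a turn of the bundle it holds, unless that bundle becomes final during the attempt. The exception occurs at most once per member and bundle. Summing over the $R$ levels proves the first claim.

A promoted bundle either has at least $\ell^7$ members, or was promoted by an operation that made $n$ attempts. The second claim follows, since $\lambda^3/n=O(\ell^{-7})$. ∎

### 5.4 Epochs

A cell *epoch* starts at $1$. Epoch $e$ lasts while this cell holds $e$, and has an item $E_e$. Lane $R$ presents $E_e$ during epoch $e$, once $E_e.\mathit{sum}$ has been set. Each bundle has a write-once cell *place*, initially $\bot$.

There are arrays $T_0,\dots,T_\ell$, where $T_j$ has $2^j$ cells, all initially $\bot$. Each process owns one cell of $T_\ell$. A cell may hold a **post**, which is a promoted bundle together with a fresh tag. There are also **flags** $1,\dots,\ell$. To *raise* a flag is to write a fresh tag into it.

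Each epoch has its own **circuit**, a sequence of layers of jobs. There are two kinds of job.

- A **simple job** consists of $O(1)$ reads and one CAS that finishes it. Results go into write-once cells. Its *length* is $1$.
- A **relay** of length $d$ counts the ones among bits $z_1,\dots,z_d$ taken from earlier results. Its cell starts at $(0,0)$. Given a *guess* $(i,u)\in\{0,\dots,d-1\}^2$, a process reads $z_{i+1}$ and tries a CAS from $(i,u)$ to $(i+1,u+z_{i+1})$. The relay is finished when its first component is $d$.

A process does nothing if a job on which it relies is unfinished. A wrong guess has no effect. The circuit of epoch $e$ has three parts.

**(a) Choose a scale.** Simple jobs copy the flags. A binary tree of simple jobs then computes $\kappa_e$, the largest index whose copy differs from that of epoch $e-2$. It is $0$ if none differs. For $e\le2$, compare with the initial values.

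**(b) Collect posts.** Each cell $c$ of $T_0,\dots,T_{\kappa_e}$ has four simple jobs in consecutive layers. Each relies on those before it.

1. Copy $c$. If $c$ is empty, the next two jobs are vacuous. Otherwise let $B$ be the posted bundle.
2. Try $\mathrm{CAS}(B.\mathit{place},\bot,(e,c))$. This job is finished once $B$ has a place.
3. Remove the copied post from $c$ by CAS. This job is finished once $c$ no longer holds that post.
4. Record the value $B.\mathit{sum}$ if $B.\mathit{place}=(e,c)$, and $0$ otherwise.

The item $E_e$ consists of the bundles placed in epoch $e$, in cell order. Their operations stay pending until $E_e$ has an offset. So there are at most $n$ of them, and all sums have $O(\ell)$ bits.

**(c) Add.** Pad the values with zeros to $k=2^{\kappa_e+1}$ entries, and proceed in tiers. A tier starts with the sums of blocks of $g$ entries, where initially $g=1$. It joins each $d$ consecutive blocks into a group. Here $d$ is the least power of two that is at least $\max(2,g^{1/3})$, capped at $k/g$. Thus $d^3\le8g$.

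For each block and each bit position, a relay of length $d$ counts the ones in that position among the group's block sums, up to and including this block. Later blocks count as zero. A binary tree of simple jobs adds the shifted counts, giving the block's prefix sum within its group.

One further relay per group reads all $d$ prefix sums, treating each as a zero bit. When it has finished, a simple job passes on the last prefix sum as the sum of the group. The last tier sets $E_e.\mathit{sum}$.

Every job is a prerequisite, directly or indirectly, of this last one. So once $E_e.\mathit{sum}$ is set, all jobs are finished, and delayed CASes on this circuit have no effect.

Each tier but the last multiplies $\log g$ by at least $4/3$. There are thus $O(\lambda)$ tiers and $O(\lambda^2)$ layers. We add empty layers so that all circuits have the same number. Define the *size* of a layer of $Q$ jobs of length $d$ as $Qd^3$. Each tier has size $O(k\ell)$, so the circuit has size $O(2^{\kappa_e}\ell\lambda)$.

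A **move** on a layer picks a job and a guess uniformly at random, performs the reads, and tries the CAS. In parts (b) and (c), it first reads $\kappa_e$, and does nothing if $\kappa_e$ is unset. Moves are padded to a fixed constant length, with the CAS last.

Put $\rho=\ell^{-7}$ and $\eta=\ell^{-5}$.

---
**Algorithm 3.** Code for a member of a promoted bundle $B$.

```
write a post of B into own cell of T_ℓ
repeat n² times:                                        // one visit
    lottery step, doing at most one of the following:
        for each 0 ≤ j < ℓ, with probability ρ:
            CAS(a random cell of T_j, ⊥, a new post of B)
        for each 1 ≤ j ≤ ℓ, with probability η/2^j:  raise flag j
    e ← epoch
    make one move on each layer of circuit e, in order
    if E_e.sum is set:  Flush();  CAS(epoch, e, e+1)
    if B.place = (e′, c) and E_e′.offset is set:  respond
raise flag ℓ                                            // fallback
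repeat twice:
    e ← epoch
    finish all jobs of circuit e in order, reading relays instead of guessing
    Flush();  CAS(epoch, e, e+1)
respond
```
---

By Lemma 5.2, an epoch ends only after its item has an offset.

### 5.5 The Cost of Epochs

The **reach** at a given time is the largest flag raised so far in the current epoch, or $0$ if there is none. A bundle is **booked** from the first moment at which it has a place, or has a post in some $T_j$ with $j$ at most the reach.

**Lemma 5.7.** Suppose the reach is $j$ at some time in epoch $e$. Then every post in $T_0,\dots,T_j$ at that time is removed by the end of epoch $e+1$. A bundle booked in epoch $e$ is placed by the end of epoch $e+1$.

*Proof.* Each copy is read during its own epoch. A flag raised in epoch $e$ therefore has different copies in epochs $e-1$ and $e+1$, so $\kappa_{e+1}\ge j$. Each of the posts is either gone when epoch $e+1$ copies its cell, or is removed by that epoch. A post is removed, or overwritten by its owner, only after its bundle has a place. ∎

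In particular, raising flag $\ell$ in the fallback books $B$, and the next two iterations ensure that its item has an offset. The fallback takes $O(n\ell^2)$ steps, which is dominated by the cost of the preceding visits.

**Lemma 5.8.** The number $V$ of visits satisfies $\mathbb EV=O(\mathbb Em+\ell^7\,\mathbb Eb^*)$.

*Proof.* Classify each visit by the configuration just before its lottery step, and let $j$ be the reach then. The visit is *booked* if its bundle is. Otherwise $j<\ell$, because of the post in the process's own cell. In that case the visit is *blocked* if $T_j$ is more than half full, and *open* if it is not.

*Open visits.* Each books its bundle with probability at least $\rho/2$, and a bundle is booked only once. So their expected number is at most $2\,\mathbb Eb^*/\rho$.

*Blocked visits.* Give such a visit credit $2^{j+1}$ if it raises flag $j+1$. Its expected credit is $\eta$. Charge the credit to the posts now in $T_j$, at most $4$ to each.

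For a given $j$ this happens at most once per epoch, because the reach increases. By Lemma 5.7, each post is charged at most twice. The expected number of lottery posts is at most $\rho\ell\,\mathbb EV$. So the expected number of blocked visits is at most
$$8\rho\ell\,\mathbb EV/\eta=8\,\mathbb EV/\ell .$$

*Booked visits.* Call a move *essential* if all earlier layers were finished when it began, and its own layer is unfinished just before its last step. If a visit has no essential move, then by induction each layer is finished when the visit leaves it. The epoch that the visit read has then ended by the end of the visit.

Suppose $B$ is booked in epoch $e$, and call epochs $e$ and $e+1$ *busy*. A booked visit for $B$ that reads a later epoch is the last visit of its operation, by Lemma 5.7. So, apart from three per operation, booked visits for $B$ contain an essential move in epoch $e$ or $e+1$. We bound the number of these moves, over all bundles.

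Until its last step, a move's random choices affect only its own reads. They do not affect the time of that step. We may therefore reveal them at the last step, when it is already decided whether the move is one that we count.

Suppose its layer has $Q$ jobs of length $d$, of which $u$ are unfinished. With probability $u/(Qd^2)$, the move picks an unfinished job and the right guess. It then advances that job, because all the job's inputs were ready. Give it credit $Qd^2/u$ in this case, so that its expected credit is $1$.

The $i$-th last job of the layer to finish advances at most $d$ times, always with $u\ge i$. The layer therefore pays at most $Qd^3\sum_{i\le Q}1/i=O(Qd^3\ell)$. So the circuit of epoch $e$ pays $O(2^{\kappa_e}\ell^3)$, where we take $\kappa_e=0$ if it is never computed.

There are at most $2b^*$ busy epochs. If $\kappa_e=j\ge1$, then flag $j$ was raised between the reads that gave its copies in epochs $e-2$ and $e$. One raise serves at most two epochs in this way. Hence
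$$\sum_{e\text{ busy}}2^{\kappa_e}\le2b^*+2W,$$
where $W$ adds $2^j$ for every raise of a flag $j$. Counting lotteries and fallbacks,
$$\mathbb EW\le(\eta\ell+2^\ell/n^2)\,\mathbb EV=O(\ell^{-4})\,\mathbb EV .$$

Adding the three classes gives
$$\mathbb EV\le3\,\mathbb Em+O(\ell^7)\,\mathbb Eb^*+O(1/\ell)\,\mathbb EV .$$
For large $n$, the last term is at most $\mathbb EV/2$. ∎

### 5.6 Proof of Theorem 5.1

Each operation lies in a unique largest formed bundle. That bundle is either listed, or promoted and placed in exactly one epoch. By Lemma 5.2, the operation belongs to exactly one appended item.

Linearize the operations of an item, in their list order, at the CAS that appends it. All of them were invoked before that CAS. None has responded, because an operation responds only after its item has an offset. For listed bundles, this follows from Lemmas 5.2 and 5.3(3).

The response is the item's offset plus the addends that precede the operation within the item. The operation obtains these from the left siblings along its chain of bundles and, in an epoch, from one prefix sum per tier. This takes $O(\lambda)$ reads. By Lemma 5.2, the response is correct.

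Lemma 5.3(4) and the fallback bound each operation by $n^{O(1)}$ steps. Every cell holds $O(1)$ sums, tags, indices or addresses, each of $O(\log(n+m))$ bits. This proves part 1.

By Lemmas 5.6 and 5.8, there are in expectation $O(\lambda^3)\,\mathbb Em$ attempts of $O(\lambda)$ steps each, and $O(\mathbb Em)$ visits of $O(\lambda^2)$ steps each. This proves part 2. ∎

**Corollary 5.9.** Against an oblivious scheduler, the optimal expected work for the hard wake-up problem is $\Omega(n\log\log n)$ and $O(n(\log\log n)^4)$ with read, write and CAS. In the LL/SC model it is $\Omega(n\log n)$.

*Proof.* For the upper bound, each process returns $1+{}$fetch-and-add$(1)$. The lower bounds follow from Theorems 3.2 and 3.3. ∎

**Remark.** CAS has a constant-time linearizable implementation from LL/SC [13]. This does not conflict with the corollary, because replacing an atomic instruction by a linearizable implementation can change the probabilities of a randomized algorithm [8]. The corollary shows that for counting the resulting loss is exponential, and that no other LL/SC algorithm avoids it.

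## 6 Conclusion

The logarithmic cost of exact counting with CAS depends on the scheduler seeing the coins. Against an oblivious scheduler, the optimal expected amortized cost of always-correct counters and fetch-and-increment is $(\log\log n)^{\Theta(1)}$. With LL/SC it remains at least logarithmic.

The exponent, which lies between $1$ and $4$, is open. Our bound is amortized, its constants are very large, and the algorithm does not reuse memory. It would be useful to remove any of these limitations. It is also natural to ask whether queues and stacks, whose logarithmic lower bounds in [15] rest on the same wake-up argument, admit a similar speedup.

## References

[1] K. Agrawal, J. Fineman, K. Lu, B. Sheridan, J. Sukha, and R. Utterback. Provably good scheduling for parallel programs that use data structures through implicit batching. *SPAA*, 2014.

[2] D. Alistarh and J. Aspnes. Sub-logarithmic test-and-set against a weak adversary. *DISC*, 2011.

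[3] D. Alistarh, J. Aspnes, S. Gilbert, and R. Guerraoui. The complexity of renaming. *FOCS*, 2011.

[4] M. Bender, G. Blelloch, M. Farach-Colton, Y. Hu, R. Johnson, R. Oshman, and R. Zhou. Fast concurrent primitives despite contention. arXiv:2604.14530, 2026.

[5] M. Bender and S. Gilbert. Mutual exclusion with $O(\log^2\log n)$ amortized work. *FOCS*, 2011.

[6] F. Ellen and P. Woelfel. An optimal implementation of fetch-and-increment. *DISC*, 2013.

[7] F. Ergün, S. Kannan, R. Kumar, R. Rubinfeld, and M. Viswanathan. Spot-checkers. *J. Comput. Syst. Sci.* 60(3), 2000.

[8] W. Golab, L. Higham, and P. Woelfel. Linearizable implementations do not suffice for randomized distributed computation. *STOC*, 2011.

[9] T. Harris, K. Fraser, and I. Pratt. A practical multi-word compare-and-swap operation. *DISC*, 2002.

[10] M. Herlihy. Wait-free synchronization. *ACM TOPLAS* 13(1), 1991.

[11] M. Herlihy and J. Wing. Linearizability: a correctness condition for concurrent objects. *ACM TOPLAS* 12(3), 1990.

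[12] P. Jayanti. A time complexity lower bound for randomized implementations of some shared objects. *PODC*, 1998.

[13] P. Jayanti. A complete and constant time wait-free implementation of CAS from LL/SC and vice versa. *DISC*, 1998.

[14] P. Jayanti. $f$-arrays: implementation and applications. *PODC*, 2002.

[15] S. V. Jayanti. Generalized wake-up: amortized shared memory lower bounds for linearizable data structures (in Telugu). arXiv:2207.07561, 2022.

[16] S. Jayanti, R. E. Tarjan, and E. Boix-Adserà. Randomized concurrent set union and generalized wake-up. *PODC*, 2019.

[17] C. Martel, A. Park, and R. Subramonian. Work-optimal asynchronous algorithms for shared memory parallel computers. *SIAM J. Comput.* 21(6), 1992.

[18] N. Shavit and A. Zemach. Combining funnels: a dynamic approach to software combining. *J. Parallel Distrib. Comput.* 60(11), 2000.

[19] L. Valiant. Parallelism in comparison problems. *SIAM J. Comput.* 4(3), 1975.
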